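\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Her}{\mathsf{C}}
\newcommand{\gaus}{\mathcal{N}(0,I)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomial-Time Learning of Separated Bias-Free ReLU Networks\\
with Arbitrary Signs from Exact Gaussian Examples}
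\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a network $F(x)=\sum_{i\le k}a_i\relu(\ip{w_i}{x})$ on $\R^n$ from noiseless examples with standard Gaussian inputs. For coefficients of arbitrary signs and arbitrary hidden weights, known algorithms take time exponential in $k$. We show that if the weights have $P$ bits and distinct hyperplanes $w_i^\perp$ meet at angles at least $\Delta$, then $F$ can be recovered \emph{exactly} in time $\poly(n,k,P,1/\Delta)$. No rank, incoherence or genericity condition is needed, and $\Omega(1/\Delta)$ examples are necessary. In particular, every such network with polynomially bounded integer weights is learnable in polynomial time. For learning to $L_2$-error $\eps$, only neurons of opposite signs need to be separated. The algorithm extracts gradients by lattice reduction and then uses a quadratic statistic of the gradient that survives cancellations between neurons.
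\end{abstract}

\section{Introduction}

A bias-free one-hidden-layer ReLU network of width $k$, or simply a \emph{network}, is a function
\[
F(x)=\sum_{i=1}^k a_i\,\relu(\ip{w_i}{x}),\qquad a_i\in\R,\quad w_i\in\R^n,
\]
where $\relu(z)=\max\{0,z\}$. Learning these functions under the Gaussian distribution is a standard test case in the algorithmic theory of neural networks. We say that $F$ has \emph{$P$-bit weights} if every $a_i$ and every coordinate of every $w_i$ lies in $2^{-P}\Z\cap[-2^P,2^P]$.

\begin{problem}[Learning ReLU Networks under Gaussian Marginals]\label{prob}
The input consists of independent examples $(x,F(x))$, where $x\sim\gaus$ and $F$ is an unknown network of width $k$. In \emph{exact recovery}, the output must be a network equal to $F$ on all of $\R^n$. In \emph{PAC learning}, we normalize $\sum_i|a_i|\|w_i\|\le1$, and the output must be a function $\hat F$ with $\E[(\hat F(x)-F(x))^2]\le\eps^2$.
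\end{problem}

\paragraph{Prior Work on Problem~\ref{prob}}
Polynomially many examples suffice for PAC learning if running time is ignored. Tensor methods are efficient when the hidden weights satisfy a rank condition or are randomly perturbed~\cite{GLM18,ATV21}. For positive coefficients, a line of work~\cite{DKKZ20,DK20,DK24b} recently reached polynomial time~\cite{DDWZ26,Zhe26}, and this extends to a constant number of negative coefficients~\cite{Neg27}. For arbitrary signs, the known running times are $\poly(n)\,2^{\poly(k/\eps)}$~\cite{CKM21} and $(nk/\eps)^{O(k)}$~\cite{DK24a}.

There are reasons to expect the general problem to be hard. Correlational statistical query algorithms require complexity $n^{\Omega(k)}$~\cite{DKKZ20}; see also~\cite{GGJKK20}. For a single ReLU with adversarial labels, Diakonikolas, Kane and Ren~\cite{DKR23} turned evidence of this kind into hardness for all algorithms, assuming that Learning with Errors (LWE) is hard. Their instance is a periodic function of a hidden direction, which correlates with a ReLU having a suitable threshold. Periodic instances also give lattice-based hardness for one hidden layer with thresholds and slightly noisy labels~\cite{SZB21,LZZ24}. With two hidden layers, cryptographic hardness holds even without noise~\cite{CGKM22}. One would like to know whether Problem~\ref{prob} belongs on this list.
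\begin{center}
\emph{Do cancellations between neurons create an information-computation gap for Problem~\ref{prob}?}
\end{center}
We show that they do not when the weights have finite precision and the neurons are inverse-polynomially separated.

\subsection{Our Results}

Use $\relu(z)=(z+|z|)/2$ and merge neurons that define the same hyperplane. This puts every network in the \emph{canonical form}
\begin{equation}\label{eq:canon}
F(x)=\ip{b_0}{x}+\sum_i\alpha_i|\ip{u_i}{x}|,
\end{equation}
with at most $k$ nonzero coefficients $\alpha_i$ and pairwise non-parallel unit vectors $u_i$. We refer to the terms of the sum as the neurons of $F$. Let $d(u,v)=\min\{\|u-v\|,\|u+v\|\}$, which is comparable to the angle between the two lines. Define
\[
\Delta=\min_{i\ne j}d(u_i,u_j),\qquad \Delta_\pm=\min_{\alpha_i\alpha_j<0}d(u_i,u_j),
\]
where an empty minimum equals $1$.

\begin{theorem}[Exact Recovery]\label{thm:exact}
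Every network with $P$-bit weights can be recovered exactly, with probability at least $9/10$, using $\poly(n,k,P,1/\Delta)$ examples and time.
\end{theorem}

The width may be much larger than the dimension, and the coefficients may differ in size by exponential factors. Polynomial dependence on $1/\Delta$ is unavoidable. Indeed, if $u,u'$ meet at angle $\varphi$, then $|\ip ux|+|\ip{u'}x|$ equals $|\ip{u+u'}x|$ except with probability $\varphi/\pi$, so telling the two networks apart takes $\Omega(1/\varphi)$ examples.

Separation is automatic for polynomially bounded integer hidden weights (Corollary~\ref{cor:int}). To our knowledge, no polynomial-time learner was known even for $w_i\in\{0,\pm1\}^n$ and $a_i\in\{\pm1\}$. Separation alone does not help correlational algorithms, since the hard instances of~\cite{DKKZ20} have $\Delta=\Omega(1/k)$.

For PAC learning, neurons of the same sign may be arbitrarily close.

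\begin{theorem}[PAC Learning]\label{thm:pac}
Every network with $P$-bit weights and $\sum_i|a_i|\|w_i\|\le1$ can be learned to $L_2$-error $\eps$, with probability at least $9/10$, using $\poly(n,k,P,1/\eps,1/\Delta_\pm)$ examples and time. The hypothesis is a network of polynomial width.
\end{theorem}

These results have three limitations. The exponents are large absolute constants, which we have not optimized. The labels must be correct to polynomially many bits; this is used only to compute gradients, and if gradients are supplied, then PAC learning tolerates real weights and inverse-polynomial noise (Theorem~\ref{thm:grad}). Finally, we do not settle whether the dependence on $\Delta_\pm$ can be removed from Theorem~\ref{thm:pac}.

\subsection{Techniques}

The Hermite coefficients of $F$ are multiples of the moments of the signed measure $\mu_1=\sum_i\alpha_i\delta_{u_i}$. When both signs occur, the even moments can vanish up to order $\Omega(k)$. This is the source of the lower bound in~\cite{DKKZ20}.

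We first enrich the examples. By homogeneity $F(x)=\ip{\nabla F(x)}{x}$, and $\nabla F(x)$ is a rational vector of bounded bit length. Lattice reduction recovers it from this one equation, as in the single-sample regression algorithm of~\cite{ZG18}. The problem is not yet solved, because each gradient is a signed sum of $k\gg n$ unknown vectors, and statistics that are linear in the gradient only return the moments of $\mu_1$ again.

The main new idea is to use a \emph{quadratic} statistic of the gradient. We show that $\nabla F\nabla F^\top$ gives access to the moments of a second signed measure,
\[
\mu_2=\sum_{i<j}\alpha_i\alpha_j\sqrt{1-\ip{u_i}{u_j}^2}\;\lambda_{ij},
\]
where $\lambda_{ij}$ is the uniform distribution on the great circle through $u_i$ and $u_j$. The total masses $V_1$ of $\mu_1$ and $V_2$ of $\mu_2$ cannot both be small, because $V_1^2-2V_2$ is a positive combination of the squared norms of \emph{all} the even moments of $\mu_1$. A signal hidden at very high degree in $\mu_1$ therefore shows up at degree zero. Both facts have classical roots. The statistic is the very weak form of $(\mathrm{tr}\,\nabla^2F)^2-\|\nabla^2F\|^2$~\cite{Iwa01}, and $V_1^2\ge2V_2$ is a signed version of the Alexandrov--Fenchel inequality between the first two intrinsic volumes of a zonotope~\cite{Sch14}.

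The second idea is that nonzero total mass is enough to locate part of the support of a signed measure. We compress moment tensors one order at a time, up to a polynomially large order, and then decode directions from the compressed tensors. Recursive compression was developed for positive mixtures in~\cite{LL22,DK24b}, and~\cite{Zhe26} combines tensor-train compression with a direction decoder for positive networks. For a signed measure, the compression may miss most of the support. It still preserves the \emph{trace}, and so it must retain a noticeable part of some atom or circle. Two points of a circle determine it, and each circle passes through true neurons.

Having found one neuron, we learn the part of the network near it, subtract that part, and repeat. This last step is where separation is essential to our argument.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
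Norms of vectors and tensors are Euclidean, $\|\cdot\|_*$ is the trace norm, and $\|f\|_{L_2}^2=\E_{x\sim\gaus}\|f(x)\|^2$. We assume $n\ge2$. For a signed measure $\mu$ on the unit sphere, let $T_t(\mu)=\int u^{\otimes t}\,d\mu(u)$. The function $d$ satisfies the triangle inequality. For unit vectors $u,v$ and $t\ge1$,
\begin{equation}\label{eq:basic}
1-\tfrac t2d(u,v)^2\le|\ip uv|^t\le e^{-t\,d(u,v)^2/2},\qquad
\pr[\sign\ip ux\ne\sign\ip vx]\le\tfrac12\|u-v\|.
\end{equation}
We also use $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$.

Each algorithm is given an integer $N$ that bounds $n$, $k$, and those of $P$, $2/\eps$, $1/\Delta$, $1/\Delta_\pm$ that appear in its guarantee. We take $N$ larger than an absolute constant, which is chosen after all exponents. \emph{Efficient} means $\poly(N)$ examples and time. \emph{With high probability} means with failure probability $N^{O(1)}2^{-N}$. Every estimate uses fresh examples. As usual, we count real arithmetic operations, Gaussian samples and symmetric eigendecompositions. Rounding is used only to produce integers of $\poly(N)$ bits.

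\paragraph{Hermite Tensors and Tensor Trains}
The order-$t$ Hermite tensor of $f\in L_2$ is
\[
\Her_t(f)=\frac1{\sqrt{t!}}\,\nabla_z^t\,\E[f(x+z)]\Big|_{z=0}.
\]
The Hermite expansion of the absolute value shows that, for $F$ as in~\eqref{eq:canon} and even $t\ge2$,
\begin{equation}\label{eq:herm}
\Her_1(F)=b_0,\qquad \Her_t(F)=c_t\sum_i\alpha_iu_i^{\otimes t},\qquad |c_t|=\Theta(t^{-5/4}),
\end{equation}
with explicit constants $c_t$.

\begin{definition}[Tensor Train~\cite{Ose11}]
A tensor $A\in(\R^n)^{\otimes t}$ is a \emph{train} of width $R$ if it is given in the form $\ip A{z_1\otimes\dots\otimes z_t}=G_1(z_1)\cdots G_t(z_t)$. Here each $G_j$ is a linear map to matrices with at most $R$ rows and columns, $G_1$ has one row, and $G_t$ has one column.
\end{definition}

A tensor product of trains is a train. The next two lemmas are proved in Appendix~\ref{app:tensor}. Their cost is polynomial in the order of the tensor.

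\begin{lemma}[Estimation]\label{lem:est}
Let $A$ be a unit-norm train of order $t$ and width $R$. Suppose we have examples $(x,\ell)$ with $x\sim\gaus$, $|\ell|\le B$ and $\E(\ell-f(x))^2\le\eta^2$. With high probability, we can estimate $\ip A{\Her_t(f)}$ within $3\eta$ in time $\poly(N,t,R,B,1/\eta)$.
\end{lemma}

\begin{lemma}[Decoding]\label{lem:dec}
For $\theta\in(0,1)$ there are an integer $s=\poly(N/\theta)$, an orthonormal basis $\{E_\omega\}$ of $(\R^n)^{\otimes s}$, and unit vectors $v_\omega\in\R^n$ with the following properties. For a unit tensor $A$, let $\Dec(A)=v_\omega$, where $\omega$ is drawn with probability $\ip A{E_\omega}^2$. Then, for every unit vector $u$:
\begin{enumerate}[label=(\roman*),nosep]
\item if $A$ is a train of width $R$, then $\Dec(A)$ can be sampled in time $\poly(N,R,1/\theta)$;
\item $\pr[d(\Dec(u^{\otimes s}),u)>\theta]\le4^{-N}$;
\item $\pr[d(\Dec(A),u)\le\theta]^{1/2}\ge|\ip A{u^{\otimes s}}|-2^{-N}$.
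\end{enumerate}
\end{lemma}

\paragraph{Gradient Examples}
An \emph{$\eta$-accurate gradient example} for $f$ is a pair $(x,y)\in\R^n\times\R^n$ with $x\sim\gaus$ and $\E\|y-\nabla f(x)\|^2\le\eta^2$. If $\|\nabla f\|\le1$, we may assume $\|y\|\le1$ by projecting $y$ onto the unit ball. The following proposition is proved in Appendix~\ref{app:lll}.

\begin{proposition}[Gradients from Exact Labels]\label{prop:lll}
Let $F$ have $P$-bit weights and let $x\sim\gaus$. Given $x$ and $F(x)$ within $2^{-2N^3}$, one can efficiently compute $\nabla F(x)$ exactly, except with probability $2^{-N^2}$ over $x$.
\end{proposition}

\section{Finding One Neuron}\label{sec:find}

This section contains the main step of both algorithms. Call a function $H(x)=\sum_i\alpha_i|\ip{u_i}x|$ in canonical form \emph{admissible} if it has at most $N$ neurons, $\sum_i|\alpha_i|\le1$, and $\Delta_\pm\ge1/N$.

\begin{theorem}[Finding One Neuron]\label{thm:find}
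There are an absolute constant $C_0\ge2$ and an efficient algorithm with the following guarantee. Given $N^{-C_0}$-accurate gradient examples for an admissible $H$, it outputs a unit vector or $\bot$, and with high probability:
\begin{enumerate}[label=(\roman*),nosep]
\item if it outputs $v$, then some neuron has $|\alpha_i|\ge N^{-12}$ and $d(v,u_i)\le N^{-3}$;
\item if it outputs $\bot$, then $\sum_i|\alpha_i|<1/N$.
\end{enumerate}
\end{theorem}

Fix an admissible $H$ and write $\rho_{ij}=\ip{u_i}{u_j}$. As in the introduction, let
\[
\mu_1=\sum_i\alpha_i\delta_{u_i},\qquad
\mu_2=\sum_{i<j}\alpha_i\alpha_j\sqrt{1-\rho_{ij}^2}\;\lambda_{ij},
\]
and let $V_1,V_2$ be their total signed masses. We show that one of the masses is noticeable, that the moments of both measures can be estimated, and that compression preserves mass.

\begin{lemma}\label{lem:mass}
If $\sum_i|\alpha_i|\ge1/N$, then $\max\{|V_1|,|V_2|\}\ge2N^{-8}$.
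\end{lemma}

\begin{proof}
For $|\rho|\le1$ we have $1-\sqrt{1-\rho^2}=\sum_{l\ge1}\gamma_l\rho^{2l}$, where $\gamma_l=\binom{2l}l4^{-l}/(2l-1)\ge l^{-3/2}/4$. Therefore
\[
V_1^2-2V_2=\sum_{i,j}\alpha_i\alpha_j\Big(1-\sqrt{1-\rho_{ij}^2}\Big)=\sum_{l\ge1}\gamma_l\|T_{2l}(\mu_1)\|^2.
\]
Keep only the term $l=N^3$. In $\|T_{2l}(\mu_1)\|^2=\sum_{i,j}\alpha_i\alpha_j\rho_{ij}^{2l}$, the diagonal contributes $\sum_i\alpha_i^2\ge N^{-3}$. Pairs of equal sign contribute nonnegative amounts. Pairs of opposite signs have $\rho_{ij}^{2l}\le e^{-N}$ by~\eqref{eq:basic}. Since $|V_1|\le1$,
\[
|V_1|+2|V_2|\ge V_1^2-2V_2\ge\tfrac14N^{-9/2}(N^{-3}-e^{-N})\ge6N^{-8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
Let $A$ be a unit-norm train of even order $t\ge2$ and width $R$, and let $\eta\ge e^{-N}$. From $\eta$-accurate gradient examples for $H$, we can estimate $\ip A{T_t(\mu_1)}$ and $\ip A{T_t(\mu_2)}$ within $O(N^2t^2\eta)$, with high probability, in time $\poly(N,t,R,1/\eta)$.
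\end{lemma}

\begin{proof}
Let $g=\nabla H=\sum_i\alpha_i\sign(\ip{u_i}x)u_i$, so that $\|g\|\le1$ and $H(x)=\ip{g(x)}x$. The label $\ip yx\mathbf 1[\|x\|\le N]$ is bounded by $N$ and is within $N\eta+e^{-N}$ of $H$ in $L_2$. The claim for $\mu_1$ follows from Lemma~\ref{lem:est} and~\eqref{eq:herm}.

For $\mu_2$, define $Q_{ab}=g_ag_b-\mathbf 1[a=b]\|g\|^2$ for $a,b\in[n]$. Let $\Pi_{ij}$ be the orthogonal projection onto the span of $u_i$ and $u_j$. We claim that
\begin{equation}\label{eq:key}
\sum_{a,b}\frac{\partial^2}{\partial z_a\partial z_b}\E[Q_{ab}(x+z)]
=\frac4\pi\sum_{i<j}\alpha_i\alpha_j\sqrt{1-\rho_{ij}^2}\;e^{-\|\Pi_{ij}z\|^2/2}.
\end{equation}
Expand $Q_{ab}$ over ordered pairs $(i,j)$. The terms with $i=j$ are constant and contribute nothing. Fix $i\ne j$, put $\rho=\rho_{ij}$, $p=\ip{u_i}z$, $q=\ip{u_j}z$, and let
\[
\Psi(p,q)=\E\big[\sign(\ip{u_i}x+p)\,\sign(\ip{u_j}x+q)\big].
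\]
This function is smooth. The pair contributes $\alpha_i\alpha_j$ times
\begin{align*}
\Big(\partial_{u_i}\partial_{u_j}-\rho\sum_a\partial_{z_a}^2\Big)\Psi
&=(\partial_p+\rho\partial_q)(\rho\partial_p+\partial_q)\Psi-\rho(\partial_p^2+2\rho\partial_p\partial_q+\partial_q^2)\Psi\\
&=(1-\rho^2)\,\partial_p\partial_q\Psi.
\end{align*}
Now $\partial_p\partial_q\Psi$ is four times the density of $(\ip{u_i}x,\ip{u_j}x)$ at $(-p,-q)$. That density equals $e^{-\|\Pi_{ij}z\|^2/2}/(2\pi\sqrt{1-\rho^2})$. Summing over ordered pairs proves~\eqref{eq:key}.

Write $t=2l$. The degree-$t$ Taylor term of $e^{-\|\Pi_{ij}z\|^2/2}$ is
\[
\frac{(-1/2)^l}{l!}\|\Pi_{ij}z\|^{t}=\frac{(-2)^l\,l!}{t!}\int\ip uz^{t}\,d\lambda_{ij}(u),
\]
because the average of $\cos^{2l}$ is $\binom{2l}l4^{-l}$. Differentiating~\eqref{eq:key} $t$ times at zero gives
\[
\sum_{a,b}\ip{A\otimes e_a\otimes e_b}{\Her_{t+2}(Q_{ab})}
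=\frac4\pi\cdot\frac{(-2)^l\,l!}{\sqrt{(t+2)!}}\;\ip A{T_t(\mu_2)}.
\]
Since $2^ll!\ge\sqrt{t!}$, the factor on the right has absolute value at least $1/(t+2)$. The label $y_ay_b-\mathbf 1[a=b]\|y\|^2$ is bounded by $1$ and is within $2\eta$ of $Q_{ab}$ in $L_2$. So Lemma~\ref{lem:est} estimates each of the $n^2$ terms on the left within $6\eta$.
\end{proof}

For a subspace $W\subseteq(\R^n)^{\otimes s}$ with orthogonal projection $\Pi_W$, let $\chi_W(u)=\|\Pi_Wu^{\otimes s}\|^2$. This lies in $[0,1]$ for unit $u$.

\begin{lemma}\label{lem:comp}
Let $\mu$ be a finite signed measure supported on at most $N^2$ great circles. Let $s\ge1$, $\delta>0$ and $R=N^2(s+1)$. Suppose we can query $\ip A{T_t(\mu)}$ within $\delta'=\delta/(2sn^2R^2)$, for unit-norm trains $A$ of width $R$ and even order $t\le2s$. Then in time $\poly(N,s)$ we can find a subspace $W\subseteq(\R^n)^{\otimes s}$ of dimension at most $R$ such that
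\[
\Big|\int(1-\chi_W)\,d\mu\Big|\le\delta.
\]
The subspace comes with an orthonormal basis, and every linear combination of the basis is available as a train of width $R$.
\end{lemma}

\begin{proof}
We construct $W_0=\R$ and $W_j\subseteq W_{j-1}\otimes\R^n$ for $j\le s$, each of dimension at most $R$. Given an orthonormal basis $\{A_r\}$ of $W_{j-1}$, form the symmetric matrix
\[
B_{(r,a),(r',b)}=\int\ip{A_r\otimes e_a}{u^{\otimes j}}\ip{A_{r'}\otimes e_b}{u^{\otimes j}}\,d\mu
=\ip{A_r\otimes e_a\otimes A_{r'}\otimes e_b}{T_{2j}(\mu)}.
\]
As $u$ ranges over one great circle, the tensors $u^{\otimes j}$ span a space of dimension $j+1$. Hence $B$ has rank at most $R$. Since $\sum_au_a^2=1$, we also have $\mathrm{tr}\,B=\int\chi_{W_{j-1}}d\mu$.

The queries give a symmetric $\tilde B$ within $nR\delta'$ of $B$ in operator norm. Let $W_j$ be spanned by the $R$ orthonormal eigenvectors of $\tilde B$ with the largest absolute eigenvalues, or by all of them if there are fewer. By Weyl's inequality for singular values, each discarded eigenvalue has absolute value at most $nR\delta'$. Thus each of the at most $nR$ discarded eigenvectors $z$ has $|z^\top Bz|\le2nR\delta'$. The sum of $z^\top Bz$ over the retained eigenvectors is $\int\chi_{W_j}d\mu$. Therefore
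\[
\Big|\int\chi_{W_j}\,d\mu-\int\chi_{W_{j-1}}\,d\mu\Big|\le2n^2R^2\delta'=\delta/s.
\]
Sum over $j$, use $\chi_{W_0}=1$, and take $W=W_s$. The coordinates of the eigenvectors retained at step $j$ define the map $G_j$ of the train.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Take $\theta=N^{-16}$ and the corresponding $s$ from Lemma~\ref{lem:dec}. The algorithm is as follows.
\begin{enumerate}[leftmargin=*]
\item Apply Lemma~\ref{lem:comp} with $\delta=N^{-8}$ to each of $\mu_1$ and $\mu_2$.
\item For each basis tensor $A$ of the two subspaces, draw $8RN^{11}$ samples of $\Dec(A)$. Let $L_0$ be the list of all results.
\item Let $L$ consist of the normalizations of all nonzero vectors $cp+c'q$, where $p,q\in L_0$ and $c,c'\in N^{-5}\Z\cap[-N^{11},N^{11}]$.
\item For each $v\in L$, estimate $\phi(v)=\sum_i\alpha_i\ip{u_i}v^{2N^7}$ within $N^{-11}$. Output any $v$ whose estimate has absolute value at least $2N^{-11}$. If there is none, output $\bot$.
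\end{enumerate}
Steps 1 and 4 use Lemma~\ref{lem:mom}. All orders, widths and inverse accuracies are bounded by powers of $N$ that do not depend on $C_0$. Hence a large enough $C_0$ makes all the estimates available, and the algorithm is efficient.

\emph{Proof of (i).} If $v$ is output, then $|\phi(v)|\ge N^{-11}$. So some $i$ has $|\alpha_i|\ip{u_i}v^{2N^7}\ge N^{-12}$. It follows that $|\alpha_i|\ge N^{-12}$, and~\eqref{eq:basic} gives $d(v,u_i)^2\le12N^{-7}\ln N\le N^{-6}$.

\emph{Proof of (ii).} Suppose $\sum_i|\alpha_i|\ge1/N$. By Lemmas~\ref{lem:mass} and~\ref{lem:comp}, one of the two measures $\mu$ and its subspace $W$ satisfy $|\int\chi_Wd\mu|\ge N^{-8}$. The sum defining $\mu$ has at most $N^2$ terms. Hence there are a neuron $i$ and a probability measure $\lambda$, equal to $\delta_{u_i}$ or to some $\lambda_{ij}$, with $|\alpha_i|\int\chi_Wd\lambda\ge N^{-10}$. Both factors are at most $1$, so both are at least $N^{-10}$.

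Call a unit vector $u$ \emph{visible} if $\chi_W(u)\ge N^{-10}/2$. For a visible $u$, some basis tensor has $\ip A{u^{\otimes s}}^2\ge N^{-10}/(2R)$. By Lemma~\ref{lem:dec}(iii), $\Dec(A)$ is within $\theta$ of $\pm u$ with probability at least $N^{-10}/(8R)$. So for any fixed visible $u$, the list $L_0$ contains such a vector except with probability $e^{-N}$.

We claim that $L$ contains a $v$ with $d(v,u_i)\le N^{-4}$. If $\lambda=\delta_{u_i}$, then $u_i$ is visible and the claim holds. If $\lambda=\lambda_{ij}$, then the visible points have $\lambda$-measure at least $N^{-10}/2$. Fix one of them, $p$. The points of the circle whose angle with $p$ has sine below $N^{-11}$ have measure at most $N^{-11}$, so some visible point $q$ of the circle is not among them. Then $u_i=cp+c'q$ with $|c|,|c'|\le N^{11}$. Replace $p,q$ by their approximations in $L_0$, adjust signs, and round $c,c'$ to the grid. This moves the vector by at most $2N^{11}\theta+2N^{-5}=4N^{-5}$. Normalizing at most doubles the error, which proves the claim.

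For this $v$, neuron $i$ contributes at least $(1-1/N)N^{-10}$ to $\sign(\alpha_i)\phi(v)$. Other neurons of the same sign contribute nonnegative amounts. Neurons of the opposite sign are at distance at least $1/(2N)$ from $v$, and together they contribute at most $e^{-N}$ in absolute value. Thus $|\phi(v)|\ge N^{-10}/2$, and the algorithm does not output $\bot$.
\end{proof}

\section{PAC Learning with Arbitrary Signs}\label{sec:pac}

Near a vector returned by Theorem~\ref{thm:find}, all neurons have the same sign. For such a group, preserving the mass means preserving the whole measure, so we can learn the group and subtract it. Each group is learned from the original examples, which prevents errors from compounding.

\begin{theorem}[Learning from Noisy Gradients]\label{thm:grad}
There is an absolute constant $C_1$ such that the following holds. Let $F$ be a network with real weights, $\sum_i|a_i|\|w_i\|\le1$ and $\Delta_\pm\ge1/N$. Given $N^{-C_1}$-accurate gradient examples for $F$, an efficient algorithm outputs a network $\hat F$ with $\|F-\hat F\|_{L_2}\le2/N$, with probability at least $1-1/N$.
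\end{theorem}

Theorem~\ref{thm:pac} follows by combining this with Proposition~\ref{prop:lll}. For a symmetric subset $K$ of the sphere, write $H_K(x)=\sum_{i:u_i\in K}\alpha_i|\ip{u_i}x|$.

\begin{lemma}\label{lem:cap}
For every constant $c\ge1$ there is a constant $C$ such that the following holds with $\theta=N^{-c}$. Let $H$ be admissible, and let $v$ be a given unit vector with $d(v,u_{i_0})\le N^{-3}$ for some $i_0$. Let $K\subseteq\{u:d(u,v)\le2N^{-3}\}$ be a symmetric set with an efficient membership test, whose indicator is constant on $\{u:d(u,u_i)\le\theta\}$ for each $i$. From $N^{-C}$-accurate gradient examples for $H$, we can efficiently compute a network $\hat H$ with
\[
\|\nabla\hat H-\nabla H_K\|_{L_2}\le N^5\sqrt\theta,
\]
except with probability $5\sqrt\theta$.
\end{lemma}

\begin{proof}
Let $t_0=2N^4$, $\beta_i=\alpha_i\ip{u_i}v^{t_0}$ and $\nu=\sum_i\beta_i\delta_{u_i}$. Lemma~\ref{lem:mom} gives access to the moments of $\nu$, since $\ip A{T_t(\nu)}=\ip{A\otimes v^{\otimes t_0}}{T_{t+t_0}(\mu_1)}$. Take $s$ from Lemma~\ref{lem:dec}, and apply Lemma~\ref{lem:comp} to $\nu$ with $\delta=\theta$ to get $W$.

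Neurons whose sign is opposite to that of $\alpha_{i_0}$ lie at distance at least $1/(2N)$ from $v$. Their values $|\beta_i|$ sum to at most $e^{-N^2/4}$. Consequently
\[
\sum_i|\beta_i|(1-\chi_W(u_i))\le\theta+2e^{-N^2/4}\le2\theta.
\]
Let $B=\sum_i\beta_iu_i^{\otimes s}(u_i^{\otimes s})^\top$. Every unit tensor $\psi$ satisfies $\|\psi\psi^\top-\Pi_W\psi\psi^\top\Pi_W\|_*\le2\|\psi-\Pi_W\psi\|$. By Cauchy--Schwarz, $\|B-\Pi_WB\Pi_W\|_*\le2\sqrt{2\theta}$. We estimate the entries of $\Pi_WB\Pi_W$ in the basis of $W$ by Lemma~\ref{lem:mom}, and diagonalize. This gives orthonormal trains $A_r$ and a matrix $\tilde B=\sum_r\kappa_rA_rA_r^\top$ with $\|\tilde B-B\|_*\le3\sqrt\theta$. In particular $\sum_r|\kappa_r|\le2$.

For a unit vector $u\in K$ let $h_u(x)=\ip uv^{-t_0}|\ip ux|$, and for $u\notin K$ let $h_u=0$. Then $H_K=\sum_i\beta_ih_{u_i}$. On $K$ we have $\ip uv^{t_0}\ge1/2$, so $\|\nabla h_u\|\le2$. We output
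\[
\hat H=\sum_r\kappa_r\cdot\big(\text{the average of $h_{\Dec(A_r)}$ over $\lceil\theta^{-2}\rceil$ independent draws}\big).
\]
There are three errors to bound, all in $L_2$.

First, $\nabla\hat H$ has mean $\sum_\omega(E_\omega^\top\tilde BE_\omega)\nabla h_{v_\omega}$. Its expected distance from this mean is at most $4\theta$. By Markov's inequality, the distance is at most $\sqrt\theta$ except with probability $4\sqrt\theta$.

Second, the absolute diagonal entries of a matrix sum to at most its trace norm. Replacing $\tilde B$ by $B$ therefore changes the mean by at most $6\sqrt\theta$. The result is $\sum_i\beta_i\E[\nabla h_{\Dec(u_i^{\otimes s})}]$.

Third, suppose $d(u,u_i)\le\theta$. Either both vectors lie outside $K$, or both lie in $K$. In the latter case the factors $\ip uv^{-t_0}$ and $\ip{u_i}v^{-t_0}$ differ by at most $4t_0\theta$. By~\eqref{eq:basic},
\[
\|\nabla h_u-\nabla h_{u_i}\|_{L_2}\le4t_0\theta+2(\theta+\sqrt{2\theta})\le9N^4\sqrt\theta.
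\]
By Lemma~\ref{lem:dec}(ii), the last sum is thus within $9N^4\sqrt\theta+4\cdot4^{-N}$ of $\nabla H_K$. The three errors add up to at most $N^5\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Write $F(x)=\ip{b_0}x+H(x)$ as in~\eqref{eq:canon}. Then $H$ is admissible and $\E[\nabla F]=b_0$. Averaging labels gives $\hat b_0$ with $\|\hat b_0-b_0\|\le2N^{-C_1}$. Subtracting $\hat b_0$ from fresh labels gives $3N^{-C_1}$-accurate gradient examples for $H$. Put $\theta=N^{-2C_0-14}$, and choose $C_1\ge C_0+2$ large enough for Lemma~\ref{lem:cap} to apply to these examples.

We maintain a union $U$ of caps and a network $\hat H$, starting from $U=\emptyset$ and $\hat H=0$. Each round does the following.
\begin{enumerate}[leftmargin=*]
\item Subtract $\nabla\hat H(x)$ from the labels and run Theorem~\ref{thm:find}, with target $H-H_U$. If it returns $\bot$, output $\hat F(x)=\ip{\hat b_0}x+\hat H(x)$.
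\item If it returns $v$, draw $r$ uniformly from $[N^{-3},2N^{-3}]$ and let $K=\{u:d(u,v)\le r\}\setminus U$. Apply Lemma~\ref{lem:cap} to $H$, $v$ and $K$. Add the resulting network to $\hat H$, and add $K$ to $U$.
\end{enumerate}
In one round, the probability that some $d(u_i,v)$ is within $\theta$ of $r$ is at most $2N^4\theta$. If this never happens, every set $K$ satisfies the hypothesis of Lemma~\ref{lem:cap}. After at most $N$ successful rounds,
\[
\|\nabla\hat H-\nabla H_U\|_{L_2}\le N^6\sqrt\theta=N^{-C_0-1}.
\]
So the labels in Step 1 are $N^{-C_0}$-accurate for the admissible function $H-H_U$. By Theorem~\ref{thm:find}(i), each execution of Step 2 puts a new neuron into $U$. The algorithm therefore stops after at most $k$ such executions. The total failure probability is at most $2N^5\theta+5N\sqrt\theta+N^{O(1)}2^{-N}\le1/N$.

At termination, Theorem~\ref{thm:find}(ii) gives $\|H-H_U\|_{L_2}<1/N$. For any network $f$ we have $f(x)=\ip{\nabla f(x)}x$, and $\nabla f(x)$ is independent of $\|x\|$. Hence $\|f\|_{L_2}\le\sqrt n\,\|\nabla f\|_{L_2}$. We conclude that
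\[
\|F-\hat F\|_{L_2}\le1/N+\sqrt n\,N^{-C_0-1}+2N^{-C_1}\le2/N.\qedhere
\]
\end{proof}

\section{Exact Recovery}\label{sec:exact}

We now assume $\Delta\ge1/N$. To handle coefficients of very different sizes, we work down through geometrically decreasing scales. At each scale we either find a new neuron or sharpen the ones already found.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Proposition~\ref{prop:lll}, we may assume that each example includes $\nabla F(x)$. Write $F$ as in~\eqref{eq:canon} and put $b_i=\alpha_iu_i$. The orientation of each $u_i$ is ours to choose in the analysis. The vectors $b_0$ and $b_i$ are sums of terms $\pm a_jw_j/2$. They therefore lie in $2^{-2P-1}\Z^n$, and their norms sum to at most $2^{3N}$.

Let $\eta=N^{-2C_0-20}$. We maintain a scale $M\in[2^{-3N},2^{4N}]$, a set $S$ of neurons, and a network
\[
\hat F(x)=\ip{\hat b_0}x+\sum_{i\in S}\sign(\alpha_i)\,|\ip{\hat b_i}x|,
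\]
subject to the invariant
\begin{equation}\label{eq:inv}
\sum_{i\notin S}|\alpha_i|\le M,\qquad
|\alpha_i|\ge N^{-12}M\ \ (i\in S),\qquad
\|\hat b_i-b_i\|\le\eta M\ \ (i\in S\cup\{0\}).
\end{equation}
It holds initially with $M=2^{4N}$, $S=\emptyset$ and $\hat b_0=0$.

\paragraph{Refining a neuron}
Suppose~\eqref{eq:inv} holds and we are given $v$ with $d(v,u_i)\le N^{-3}$, where $|\alpha_i|\ge N^{-12}M$. We show how to find $\sign(\alpha_i)$ and estimate $b_i$ within $\eta M/2$. Orient $u_i$ so that $\ip{u_i}v>0$. Let $t=2N^4+1$ and
\[
J(v)=\sum_{j\ge1}b_j\ip{u_j}v^t.
\]
By~\eqref{eq:herm}, coordinate $a$ of $J(v)$ is $c_{t+1}^{-1}\ip{e_a\otimes v^{\otimes t}}{\Her_{t+1}(F)}$. The same expression for $\hat F$ can be computed explicitly. By~\eqref{eq:inv}, $|F(x)-\hat F(x)|\le2M\|x\|$. So the label $M^{-1}(F-\hat F)(x)\mathbf 1[\|x\|\le N]$ is bounded by $2N$, and the truncation changes it by at most $2e^{-N}$ in $L_2$. Lemma~\ref{lem:est} now gives an estimate $\tilde J(v)$ with error at most $\eta M/8$. In the same way, $\Her_1(F)=b_0$ can be estimated within $\eta M/2$.

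Every neuron $j\ne i$ is at distance at least $1/(2N)$ from $v$. Together these contribute at most $2^{3N}e^{-N^2/4}\le\eta M/8$ to $J(v)$. Hence
\begin{equation}\label{eq:J}
\|\tilde J(v)-\ip{u_i}v^tb_i\|\le\eta M/4,\qquad \ip{u_i}v^t\ge1/2.
\end{equation}
It follows that $\ip{\tilde J(v)}v$ has the sign of $\alpha_i$. The vector $v'=\sign(\alpha_i)\tilde J(v)/\|\tilde J(v)\|$ satisfies $\|v'-u_i\|\le\eta M/|\alpha_i|\le N^{-3}$. Applying~\eqref{eq:J} at $v'$ and using~\eqref{eq:basic}, we get
\[
\|\tilde J(v')-b_i\|\le\frac{\eta M}4+\frac t2\cdot\frac{\eta^2M^2}{|\alpha_i|}
\le\eta M\Big(\frac14+\frac{tN^{12}\eta}2\Big)\le\frac{\eta M}2.
\]

\paragraph{One round}
The function $H(x)=M^{-1}\sum_{i\notin S}\alpha_i|\ip{u_i}x|$ is admissible. Let $y$ be the projection of $\nabla(F-\hat F)(x)/M$ onto the unit ball. By~\eqref{eq:basic} and~\eqref{eq:inv}, the signs of $\ip{\hat b_i}x$ and $\ip{b_i}x$ agree for all $i\in S$, except with probability $N^{13}\eta$. When they agree, $\|y-\nabla H(x)\|\le(N+1)\eta$. Otherwise this distance is at most $2$. Thus
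\[
\E\|y-\nabla H(x)\|^2\le(N+1)^2\eta^2+4N^{13}\eta\le N^{-2C_0},
\]
and we may run Theorem~\ref{thm:find} on $H$.

If it returns a vector, that vector is within $N^{-3}$ of a neuron $i\notin S$ with $|\alpha_i|\ge N^{-12}M$. We refine this neuron and add it to $S$.

If it returns $\bot$, then $\sum_{i\notin S}|\alpha_i|\le M/2$. We re-estimate $b_0$ and refine each $i\in S$, starting from $\hat b_i/\|\hat b_i\|$, which is within $2N^{12}\eta\le N^{-3}$ of $\pm u_i$. We then update $\hat F$ and halve $M$. In both cases~\eqref{eq:inv} is preserved.

\paragraph{Termination}
With high probability, we reach $M=2^{-3N}$ after at most $k+7N$ rounds. Every neuron has $|\alpha_i|\ge2^{-2P-1}>M$, so $S$ then contains all of them. Rounding each $\hat b_i$ to $2^{-2P-1}\Z^n$ gives $b_i$. Since $|z|=2\relu(z)-z$, the result can be written as a network of width at most $k+2$.
\end{proof}

\begin{corollary}\label{cor:int}
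Every network with hidden weights $w_i\in\{-D,\dots,D\}^n$ and $P$-bit coefficients $a_i$ can be recovered exactly, with probability at least $9/10$, in time $\poly(n,k,D,P)$.
\end{corollary}

\begin{proof}
If $w,w'$ are non-parallel integer vectors, then $\|w\|^2\|w'\|^2-\ip w{w'}^2\ge1$. The sine of their angle is therefore at least $1/(nD^2)$, and so is $\Delta$. Apply Theorem~\ref{thm:exact}.
\end{proof}

\appendix
\section*{APPENDIX}

\section{Estimating and Decoding Tensor Trains}\label{app:tensor}

The estimator below is a discrete version of the iterated-integral representation of Hermite polynomials~\cite{Ito51}. The decoder is a classical simulation of pure-state tomography, using the sampling method of~\cite{FV12}.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $m=t^2$. Given $x$, draw independent $\xi_1,\dots,\xi_m\sim\gaus$ with average $\bar\xi$, and set $x_p=\xi_p-\bar\xi+x/\sqrt m$. The $x_p$ are independent standard Gaussian vectors, and $x=m^{-1/2}\sum_px_p$. Define
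\[
Z=\sum_{p_1<\dots<p_t}\ip A{x_{p_1}\otimes\dots\otimes x_{p_t}}.
\]
We can compute $Z=Y_{t,m}$ by the recursion $Y_{j,p}=Y_{j,p-1}+Y_{j-1,p-1}G_j(x_p)$, starting from $Y_{0,p}=1$ and $Y_{j,0}=0$ for $j\ge1$.

Distinct summands of $Z$ are orthogonal, and each has second moment $\|A\|^2=1$. So $\E[Z^2]=\binom mt$. Gaussian integration by parts in $x_{p_1},\dots,x_{p_t}$ gives
\[
\E[f(x)Z]=\binom mt m^{-t/2}\sqrt{t!}\;\ip A{\Her_t(f)}.
\]
This holds first for polynomials $f$, and then for all $f\in L_2$ by density. Let $Z'=m^{t/2}Z/\big(\binom mt\sqrt{t!}\big)$. Then $\E[fZ']=\ip A{\Her_t(f)}$ and
\[
\E[Z'^2]=\prod_{j=0}^{t-1}(1-j/m)^{-1}\le2.
\]
Thus $\ell Z'$ has bias at most $\sqrt2\,\eta$ and second moment at most $2B^2$. A median of means over $O(N(1+B^2/\eta^2))$ examples gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
For each pair $a\le b$ in $[n]$, reserve a block of $\lceil N^4/\theta^2\rceil$ tensor positions. Let $s$ be the total number of positions. At each position of block $(a,b)$, fix an orthonormal basis of $\R^n$ containing $f_{ab}=(e_a+e_b)/\|e_a+e_b\|$. An index $\omega=(\omega_1,\dots,\omega_s)$ selects one basis vector per position, and $E_\omega=\omega_1\otimes\dots\otimes\omega_s$.

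Let $q_{ab}$ be the fraction of positions in block $(a,b)$ at which $\omega$ selects $f_{ab}$. Define a symmetric matrix by $\Sigma_{aa}=q_{aa}$ and $\Sigma_{ab}=q_{ab}-(q_{aa}+q_{bb})/2$ for $a<b$. Let $v_\omega$ be a top unit eigenvector of $\Sigma$.

For (i), set $S_s=1$ and $S_{j-1}=\sum_aG_j(e_a)S_jG_j(e_a)^\top$. The probability of a prefix $(\omega_1,\dots,\omega_j)$ is $rS_jr^\top$, where $r=G_1(\omega_1)\cdots G_j(\omega_j)$. So $\omega$ can be sampled one position at a time.

For (ii), the positions are independent when $A=u^{\otimes s}$, and $\E[q_{ab}]=\ip u{f_{ab}}^2$. By Hoeffding's inequality, all the $q_{ab}$ are within $\theta/(4n)$ of their means, except with probability $2N^2e^{-N^2/8}\le4^{-N}$. In that case $\|\Sigma-uu^\top\|\le\theta/2$ in Frobenius norm. The vector $v_\omega$ minimizes $\|\Sigma-vv^\top\|$ over unit $v$. Hence $d(v_\omega,u)\le\|v_\omega v_\omega^\top-uu^\top\|\le\theta$.

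For (iii), split $\ip A{u^{\otimes s}}=\sum_\omega\ip A{E_\omega}\ip{E_\omega}{u^{\otimes s}}$ according to whether $d(v_\omega,u)\le\theta$. By Cauchy--Schwarz, the first part has absolute value at most $\pr[d(\Dec(A),u)\le\theta]^{1/2}$. By Cauchy--Schwarz and (ii), the second has absolute value at most $2^{-N}$.
\end{proof}

\section{Gradients from Exact Labels}\label{app:lll}

We use the following guarantee~\cite{LLL82}. Given a basis of an integer lattice of rank $r$, the LLL algorithm finds in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as the shortest one.

\begin{proof}[Proof of Proposition~\ref{prop:lll}]
Almost surely $F$ is differentiable at $x$. The vector $g=2^{2P}\nabla F(x)$ is integral, has norm at most $2^{5N}$, and satisfies $\ip gx=2^{2P}F(x)$. Let $D=2^{N^3}$. From the input, compute integers $X_a$ and $Y$ within $1$ of $Dx_a$ and $D\ip gx$, respectively. Consider the lattice
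\[
\{(h,\;c,\;\ip hX-cY):h\in\Z^n,\ c\in\Z\}
\]
of rank $n+1$. The choice $(h,c)=(g,1)$ has last coordinate at most $\|g\|_1+1$ in absolute value, and hence norm at most $2^{6N}$. So LLL returns a nonzero vector $(h,c,r)$ of norm at most $2^{7N}$. The integer vector $z=h-cg$ then satisfies
\[
\|z\|\le2^{13N},\qquad D\,|\ip zx|\le|r|+\|h\|_1+|c|\le2^{8N}.
\]
There are at most $2^{15N^2}$ integer vectors of norm at most $2^{13N}$. Each nonzero one satisfies the second inequality with probability at most $2^{8N}/D$. Therefore $z=0$, except with probability $2^{15N^2+8N-N^3}\le2^{-N^2}$. Since the returned vector is nonzero, this forces $c\ne0$, and we output $\nabla F(x)=2^{-2P}h/c$.
\end{proof}

\end{document}
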